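\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\bm{1}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bb}{\bm{b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}

\title{ChoiceRank in the Worst Case: Tight Iteration\\
Bounds from the Arithmetic of the Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ChoiceRank estimates the transition probabilities of a network from the traffic at its nodes.
Under a Gamma prior of shape $\alpha>1$, it is known to converge on every network.
We study how many iterations it needs, in the worst case over networks with $n$ nodes and $T$ observed transitions, to compute all parameters to relative error $\eps$.
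The answer is governed by the arithmetic of $\alpha$.
If $\alpha$ is rational with denominator $q$, it is $\Theta(T^{(n-q+1)/2}\log(1/\eps))$ for each fixed $n\ge q+2$; for the original choice $\alpha=2$, the exponent is $n/2$.
It is polynomial in $n$, $T$ and $\log(1/\eps)$ if and only if $\alpha$ is irrational and not a Liouville number.
For $\alpha=2+1/(2n)$, large $T$ and $\eps\le 1/n$, it is $\Theta(Tn(\log T+\log n\log(1/\eps)))$, and no shape does better by more than a constant factor.
Moving from $\alpha=2$ to this value reassigns at most half of a fitted transition at each node.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

Suppose that we record $T$ clicks on a website with $n$ pages, keep only the number of arrivals and departures at each page, and wish to estimate how likely each link is to be followed.
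The ChoiceRank algorithm of \citet{maystre2017} does this by fitting one strength per page, under a Gamma prior of shape $\alpha$.
Its authors prove that, for every $\alpha>1$ and every network, the posterior has a unique maximizer and the algorithm converges to it.
They leave the running time open.
It is tempting to guess that the prior also keeps the running time reasonable, and that the precise value of $\alpha$ matters little.
Both guesses are wrong.
With $\alpha=2$, the value used in their experiments, there is a network with $20$ nodes and fewer than a million clicks on which more than $10^{25}$ iterations pass before all strengths are within $20\%$ of their limits.

The cause is that clicks come in whole numbers.
The prior credits a set of $k$ nodes with $k(\alpha-1)$ fictitious arrivals.
If this number is an integer, the set can account for it by capturing a few transitions outright, and the posterior can be almost flat when the strengths in the set are scaled together.
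If it is not an integer, the fractional remainder forces curvature, whatever the network.
We turn this observation into the following contributions.

\begin{enumerate}
\item We strengthen the uniqueness of the estimate to a bound on its condition number, and the convergence of ChoiceRank to a global linear rate.
Both are expressed through a single sum over the multiples of $\alpha$.
Neither depends on the graph or on the range of the strengths.

\item For every rational $\alpha$, we find the exact exponent of $T$ in the worst-case number of iterations.
It grows linearly with $n$.

\item We prove lower bounds for every $\alpha$.
They identify the shapes for which ChoiceRank runs in polynomial time, and they show that $\alpha=2+1/(2n)$ is optimal up to a constant factor.
\end{enumerate}

All lower bounds hold for unweighted networks and for the standard initialization.
To our knowledge, these are the first tight worst-case bounds for ChoiceRank, and the first bounds polynomial in $n$, $T$ and $\log(1/\eps)$ that hold on all networks.

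\paragraph{Organization of the paper.}
Section~\ref{sec:model} recalls the model and the algorithm, and Section~\ref{sec:relwork} discusses earlier work.
Section~\ref{sec:theory} treats the conditioning of the estimate.
Section~\ref{sec:algorithm} bounds the number of iterations from above, and Section~\ref{sec:worst} determines the worst case.
We conclude in Section~\ref{sec:conclusion}.
The appendices contain complete proofs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Network Choice Model}
\label{sec:model}

We are given a directed graph $G=(V,E)$ with $n\ge2$ nodes; loops are allowed.
Node $i$ has a strength $\lambda_i=e^{\theta_i}$, and we use $\bl$ and $\bt$ interchangeably as arguments.
Following \citet{luce1959}, a user at node $j$ moves to a node $i$ of the out-neighborhood $N_j^+$ with probability
\[
p_{ji}=\frac{\lambda_i}{\sum_{k\in N_j^+}\lambda_k}.
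\]
The edge $(j,i)$ has been used $c_{ji}\in\{0,1,2,\dots\}$ times, and we put $p_{ji}=c_{ji}=0$ on non-edges.
The total number of transitions is at most $T$, where $T\ge1$.
The algorithm sees only the arrivals $c_i^-=\sum_jc_{ji}$ and the departures $c_j^+=\sum_ic_{ji}$.
Sums over source nodes $j$ always omit those with $c_j^+=0$.
For a set $S\subseteq V$ we write $\lambda(S)=\sum_{i\in S}\lambda_i$, $p_j(S)=\sum_{i\in S}p_{ji}$, and so on.

The strengths have independent Gamma priors of shape $\alpha>1$ and, as in \citet{maystre2017}, rate $1$.
Set
\[
a=\alpha-1,\qquad b_i=c_i^-+a,\qquad B=T+an,\qquad
F_i(\bl)=\lambda_i+\sum_jc_j^+p_{ji}.
\]
The gradient of the log-posterior with respect to $\bt$ is $\bb-\bm F$.
The maximum a-posteriori estimate $\bl^\star$ is therefore the solution of $\bm F(\bl^\star)=\bb$.
Summing these equations gives $\lambda^\star(V)=an$.
An iteration of ChoiceRank can be written as
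\begin{equation}
\label{eq:update}
\lambda_i^{(t+1)}=\lambda_i^{(t)}\,b_i\big/F_i(\bl^{(t)}),
\end{equation}
and the standard initialization is $\bl^{(0)}=\one$.

We measure accuracy by $\err(\bl)=\max_i|\log(\lambda_i/\lambda_i^\star)|$.
An error of $\eps$ determines every transition probability up to a factor $e^{2\eps}$.
The error never increases along~\eqref{eq:update}, and we let $t_\eps$ be the first $t$ with $\err(\bl^{(t)})\le\eps$, in exact arithmetic.
Our object of study is
\[
W_\alpha(n,T,\eps)=\max t_\eps,
\]
where $\bl^{(0)}=\one$ and the maximum runs over all graphs with $n$ nodes and all data with at most $T$ transitions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}
\label{sec:relwork}

Our starting point is the paper of \citet{maystre2017}, which builds on the model of \citet{kumar2015}, the minorization-maximization (MM) algorithms of \citet{hunter2004} and the prior of \citet{caron2012}.
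Its Theorems~2 and~3 give the uniqueness of $\bl^\star$ and the convergence of~\eqref{eq:update}.
Our Theorems~\ref{thm:cond} and~\ref{thm:upper} are quantitative versions of these two results.

\paragraph{MM algorithms.}
The closest analysis of the regularized problem is due to \citet{vojnovic2023}.
They prove linear convergence of MM algorithms under a Gamma prior, with constants that are exponential in an assumed bound on the log-strengths.
On a general network the log-strengths can be of order $n\log T$, so this does not give a polynomial bound.
We show that an exponential loss is unavoidable for some shapes, and we remove it for others.

\paragraph{Matrix scaling.}
\citet{qu2023} relate ChoiceRank to Sinkhorn's algorithm.
For the latter they prove a global linear rate, which involves algebraic connectivity and the size of the scaling, and they express the asymptotic rate through the scaled matrix.
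For doubly stochastic scaling, \citet{he2026} proves that $O((D+\log(n/\eps))/g)$ iterations suffice, where $D$ is the logarithmic size of the solution and $g$ is its spectral gap.
These rates depend on the unknown solution, and the question we address is how bad such quantities can be for given $n$, $T$ and $\alpha$.
Our Lemma~\ref{lem:slow} takes the harmonic-mean inequality used by He and applies it to obtain a lower bound.
Exponentially slow rates are familiar for matrices with exponentially small entries \citep{peyre2019}; our examples are unweighted and regularized.
\citet{kalantari2008} and \citet{wang2026a,wang2026b} bound the error in the marginals, with iteration counts polynomial in $1/\eps$.
The smallest nonzero difference between subset sums of the marginals appears in \citet{wang2026a}, and is a relative of our quantities $\eta_n^\pm$.
The device of scaling one set of columns and following its total mass is taken from \citet{linial2000} and \citet{dadush2024}.
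Our lower bounds concern ChoiceRank itself, and say nothing about second-order methods such as those of \citet{cohen2017}.

\paragraph{Degeneracy and fractional parts.}
Adding a small constant to integer supplies is a classical way of avoiding degeneracy in transportation problems \citep{orden1956}, and the shape $2+1/(2n)$ plays an analogous role here.
The sum that controls our bounds is also classical.
It has order $n\log n$ for badly approximable numbers, by work of Hardy and Littlewood, and it is never of smaller order \citep{le2015}; see \citet{beresnevich2015}.
We include the short proofs of the estimates that we use.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Statistical Properties}
\label{sec:theory}

In this section, we first explain why integer counts produce curvature.
We then bound the condition number of the estimate, and finally we check that a small change of shape has little effect on the fitted traffic.

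\subsection{Integer Counts Produce Curvature}

Let $\{x\}$ be the fractional part of $x$, and let $\phi(x)=\{x\}(1-\{x\})$.
The function $\phi$ is even and has period $1$.
If all log-strengths in a set $S$ move together, the second derivative of the log-posterior is $-h(S)$, where
\[
h(S)=\lambda(S)+\sum_jc_j^+p_j(S)\bigl(1-p_j(S)\bigr).
\]
Let $X$ be the sum of a Poisson variable of mean $\lambda(S)$ and of binomial variables with parameters $(c_j^+,p_j(S))$, all independent.
Then $X$ has mean $F(S)$ and variance $h(S)$.
As $X$ is an integer, $(X-z)(X-z-1)\ge0$ for $z=\lfloor F(S)\rfloor$.
Taking expectations gives, for every $\bl$,
\begin{equation}
\label{eq:variance}
h(S)\ge\phi(F(S)).
\end{equation}
At $\bl^\star$ we have $F(S)=c^-(S)+a|S|$, so the right-hand side is $\phi(|S|\alpha)$.
Both the graph and the data have disappeared from it.

\subsection{Well-Conditioned Inference}

With the convention $1/0=\infty$, define
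\[
\Sigma_n=\sum_{k=1}^n\frac1{\phi(k\alpha)}.
\]
This sum is $O(n\log n)$ if $\alpha$ is the golden ratio or if $\alpha=2+1/(2n)$.
It is infinite if $\alpha=2$.

\begin{theorem}
\label{thm:cond}
Let $\Sigma_n<\infty$, let $\bl\in\mathbf R_{>0}^n$, and put $r=\|\bm F(\bl)-\bb\|_1$.
For every network and all data, if $r\Sigma_n<1$, then
\[
\err(\bl)\le-\log(1-r\Sigma_n).
\]
\end{theorem}

The proof sorts the nodes by their error and applies~\eqref{eq:variance} to the first $k$ nodes, for each $k$.
By~\eqref{eq:update}, the residual at $\bl^{(t)}$ is $r=\sum_ib_i|\lambda_i^{(t)}/\lambda_i^{(t+1)}-1|$.
The theorem thus gives a certified stopping rule that needs no further pass over the edges.
For $n\ge80$, the factor $\Sigma_n$ cannot be replaced by any number below $\Sigma_{\lfloor n/5\rfloor}$ (Appendix~\ref{app:chain}).

\subsection{Changing the Shape}

\begin{theorem}
\label{thm:shape}
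Let $p_{ji}$ and $p'_{ji}$ be the probabilities estimated from the same data with shapes $1<\alpha<\alpha'$.
Then, for every node $j$,
\[
\frac12\sum_i\bigl|c_j^+p'_{ji}-c_j^+p_{ji}\bigr|\le n(\alpha'-\alpha).
\]
\end{theorem}

In particular, replacing $2$ by $2+1/(2n)$ moves at most half of a fitted transition between the out-edges of any node.
This guarantee is additive: the strengths themselves may change by large factors.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inference Algorithm}
\label{sec:algorithm}

ChoiceRank can correct overestimates and underestimates at different speeds, so we track them separately.
For a sign $\sigma=\pm$, let
\[
D^\sigma(\bt)=\max\Bigl\{0,\ \max_i\sigma(\theta_i-\theta_i^\star)\Bigr\},
\qquad
\eta_n^\sigma=\min_{1\le k\le n}\bigl(1-\{\sigma k\alpha\}\bigr)\in(0,1].
\]
Thus $\err=\max(D^+,D^-)$.
The number $\eta_n^+$ is the least distance from one of $\alpha,\dots,n\alpha$ to the next integer strictly above it, and $\eta_n^-$ is the same with integers strictly below.

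\begin{theorem}
\label{thm:upper}
For every network, all data, every initial point and every $\eps\in(0,1]$,
\begin{equation}
\label{eq:upper}
t_\eps\le10B\max_{\sigma=\pm}\frac{D^\sigma(\bt^{(0)})}{\eta_n^\sigma}
+21B\,\Sigma_n\log_2\frac{160n}{\eps}.
\end{equation}
Moreover, for $T\ge n$,
\begin{equation}
\label{eq:Wupper}
W_\alpha(n,T,\eps)\le C\,T\Bigl(\frac{n\log T}{\eta_n^+}+\Sigma_n\log\frac n\eps\Bigr),
\end{equation}
where $C$ depends only on $\alpha$ and is bounded on compact subsets of $(1,\infty)$.
\end{theorem}

The proof compares the iterates with the solutions of $\bm F=e^{\pm\delta}\bb$.
At such a point, one iteration shifts every log-strength by exactly $\mp\delta$.
As the update preserves order, the iterates approach the region between the two solutions at speed at least $\delta$.
The argument behind Theorem~\ref{thm:cond} shows that this region is small.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
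\section{Worst-Case Evaluation}
\label{sec:worst}

We now determine what happens when $\Sigma_n$ is infinite, and show that both terms of~\eqref{eq:Wupper} are needed when it is finite.

\subsection{Rational Shapes}

\begin{theorem}
\label{thm:rational}
Let $\alpha>1$ be rational, with denominator $q$ in lowest terms, and let $n\ge q+2$.
There are $c,C,T_0>0$, depending only on $\alpha$ and $n$, such that for all $T\ge T_0$ and $0<\eps\le1/4$,
\[
c\,T^{(n-q+1)/2}\log\frac1\eps\ \le\ W_\alpha(n,T,\eps)\ \le\ C\,T^{(n-q+1)/2}\log\frac1\eps.
\]
Furthermore, $W_\alpha(n,\lceil8\alpha n^2\rceil,1/4)\ge2^{n/2}$ for all sufficiently large $n$.
\end{theorem}

For $\alpha=2$, the slow network is easy to describe.
Number the nodes $1,\dots,n$ cyclically.
Node $2$ links to node $1$ only, and every other node $i$ links to $i-1$ and $i-2$.
All observed transitions go from a node to its predecessor.
There are $\lfloor T/4\rfloor$ of them out of node $2$, one out of node $3$, and $\lfloor T/(2n)\rfloor$ out of each remaining node.
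For fixed $n$, the data push $\lambda_2^\star$ down to $O(T^{-(n-2)})$.
Node $1$ then captures the single transition out of node $3$ almost entirely, and this cancels its one fictitious arrival.
The curvature in the direction of $\theta_1$ is only $O(T^{-(n-2)/2})$, while the update of $\theta_1$ is damped by a factor $b_1\approx T/4$.
The example of Section~\ref{sec:intro} is the case $n=20$, $T=10^6$.

\paragraph{Remark.}
The slowness is not confined to the common scale of the strengths, which has no effect on predictions.
For $n\ge q+4$, it takes $\Omega(T^{(n-q-1)/2})$ iterations merely to bring all transition probabilities within a factor $2$ of their limits (Appendix~\ref{app:cluster}).

\subsection{Arbitrary Shapes}

\begin{theorem}
\label{thm:lower}
Let $\alpha>1$, and let $m\ge16$ and $s\ge1$ be integers.
If $n\ge5sm$, $T\ge(4\alpha n)^6$ and $0<\eps\le1/4$, then
\[
W_\alpha(n,T,\eps)\ge\frac T{96}\max\Bigl\{
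\min\bigl(1/\eta_m^+,\,T^{1/2}\bigr)\,n\log T,\ \
\min\bigl(\Sigma_m,\,T^{s/2}\bigr)\log\frac1\eps\Bigr\}.
\]
\end{theorem}

For irrational $\alpha$, large $T$ and $\eps\le1/n$, this matches~\eqref{eq:Wupper}, except that $\eta^+$ and $\Sigma$ carry the index $\lfloor n/5\rfloor$ in place of $n$.
The difference does not affect the following consequences.
Write $\|x\|$ for the distance from $x$ to the nearest integer.
Recall that $\alpha$ is \emph{badly approximable} if $\inf_{k\ge1}k\|k\alpha\|>0$, as is the golden ratio.
It is neither rational nor a \emph{Liouville number} exactly when $\inf_{k\ge1}k^\nu\|k\alpha\|>0$ for some $\nu$.

\begin{corollary}
\label{cor:main}
For fixed $\alpha>1$, the quantity $W_\alpha(n,T,\eps)$, $0<\eps\le1$, is bounded by a polynomial in $n$, $T$ and $\log(1/\eps)$ if and only if $\alpha$ is neither rational nor a Liouville number.
In addition, the following hold for $n\ge80$, $T\ge(4\alpha n)^6$ and $0<\eps\le1/n$.
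\begin{enumerate}
\item If $\alpha$ is badly approximable, then, with constants that depend only on $\alpha$,
\[
W_\alpha(n,T,\eps)=\Theta\bigl(Tn^2\log T+Tn\log n\log(1/\eps)\bigr).
\]
\item If $\alpha=2+1/(2n)$, then, with absolute constants,
\[
W_\alpha(n,T,\eps)=\Theta\bigl(Tn\log T+Tn\log n\log(1/\eps)\bigr).
\]
The lower bound in this formula holds for every $\alpha>1$.
\end{enumerate}
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}

Every shape $\alpha>1$ makes ChoiceRank converge, but only the shapes whose multiples stay away from the integers make it converge in polynomial time on all networks.
The choice $\alpha=2+1/(2n)$ requires no change to the algorithm, barely alters the fitted traffic, and gives the best worst case up to a constant factor.
Our bounds are worst-case statements, and they are compatible with the much smaller iteration counts that \citet{maystre2017} report on real data.
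Which features of real traffic account for those counts remains to be understood.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extensions and Proofs}
\label{app:proofs}

We prove Theorems~\ref{thm:cond} and~\ref{thm:shape}, and later the bound~\eqref{eq:upper}, in a more general model with edge weights.

\subsection{The Weighted Model}

Given weights $w_{ji}>0$ on the edges, and $w_{ji}=0$ elsewhere, let $p_{ji}=w_{ji}\lambda_i/\sum_kw_{jk}\lambda_k$ \citep{kumar2015}.
The definitions of $\bm F$ and $h$, the update~\eqref{eq:update} and the inequality~\eqref{eq:variance} are unchanged.
The estimate $\bl^\star$ still exists and is unique \citep[Appendix~A]{maystre2017}.
In logarithmic coordinates, the update is the map
\[
M_i(\bt)=\theta_i+\log\frac{b_i}{F_i(\bt)}
=\log b_i-\log\Bigl(1+\sum_j\frac{c_j^+w_{ji}}{\sum_kw_{jk}e^{\theta_k}}\Bigr).
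\]
Inequalities between vectors, strict or not, are meant in every coordinate.

\begin{lemma}
\label{lem:order}
Let $\sigma=\pm$.
\begin{enumerate}
\item[(a)] The map $M$ preserves order, and $\sigma[M(\bt+\sigma x\one)-M(\bt)]\le x\one$ for $x\ge0$.
\item[(b)] $D^\sigma(M(\bt))\le D^\sigma(\bt)$.
\item[(c)] If $\sigma(\bm F(\bt)-\bb)>\bm0$, then $\sigma(\bt-\bt^\star)\ge\bm0$.
\item[(d)] If $b'_i>c_i^-$ for all $i$, then $\bm F(\bt)=\bb'$ has a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) can be read off the second formula for $M$.
Part (b) follows by applying (a) to $\sigma\bt\le\sigma\bt^\star+D^\sigma(\bt)\one$, as $M(\bt^\star)=\bt^\star$.
In (c), the hypothesis gives $\sigma M(\bt)<\sigma\bt$.
If $D^{-\sigma}(\bt)$ were positive, then $M$ would increase it, contrary to (b).
For (d), add $\sum_i[(b'_i-c_i^-)\theta_i-e^{\theta_i}]$ to the log-likelihood $\sum_{(j,i)\in E}c_{ji}\log p_{ji}\le0$.
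The result tends to $-\infty$ as $\|\bt\|_\infty\to\infty$.
It therefore has a maximizer, at which its gradient $\bb'-\bm F$ vanishes.
\end{proof}

\subsection{Conditioning of the Estimate}

Let $h_k^\star>0$ be the minimum of $h(S)$ at $\bl^\star$ over the sets of size $k$, and let $\Sigma^\star=\sum_{k=1}^n1/h_k^\star$.
From~\eqref{eq:variance} and $h_n^\star=an\le B$, we obtain
\begin{equation}
\label{eq:sigmastar}
h_k^\star\ge\phi(k\alpha),\qquad 1/B\le\Sigma^\star\le\Sigma_n.
\end{equation}
Theorem~\ref{thm:cond} thus follows from part (a) of the next lemma.

\begin{lemma}
\label{lem:error}
Let $\sigma=\pm$ and $\|\bm F(\bt)-\bb\|_1\le r$.
\begin{enumerate}
\item[(a)] If $r\Sigma^\star<1$, then $D^\sigma(\bt)\le-\log(1-r\Sigma^\star)$.
\item[(b)] If $r\le\eta_n^\sigma/2$, then $D^\sigma(\bt)\le5n\log(1+r\Sigma^\star/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_i=\max\{0,\sigma(\theta_i-\theta_i^\star)\}$, and number the nodes so that $u_1\ge\dots\ge u_n$.
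Put $u_{n+1}=0$ and $g_k=u_k-u_{k+1}$, so that $D^\sigma(\bt)=\sum_kg_k$.
Fix $k$ with $g_k>0$, and let $S=\{1,\dots,k\}$.
For $g\ge0$, let $\rho(g)$ and $\tilde h(g)$ be the values of $\sigma(F(S)-b(S))$ and of $h(S)$ at the point $\bt^\star+\sigma g\one_S$.

The quantity $F(S)$ is nondecreasing in the coordinates in $S$, nonincreasing in the other coordinates, and nondecreasing under a common upward shift.
We have $\sigma(\theta_i-\theta_i^\star)\ge u_{k+1}+g_k$ on $S$, and $\sigma(\theta_i-\theta_i^\star)\le u_{k+1}$ off $S$.
Hence $\sigma F(S)$ does not increase when we pass from $\bt$ to $\bt^\star+\sigma u_{k+1}\one+\sigma g_k\one_S$, and then to $\bt^\star+\sigma g_k\one_S$.
This shows that $\rho(g_k)\le r$.

Differentiation gives $\rho'=\tilde h>0$ and
\[
|\tilde h'|=\Bigl|\lambda(S)+\sum_jc_j^+p_j(S)(1-p_j(S))(1-2p_j(S))\Bigr|\le\tilde h=\rho'.
\]
As $\rho(0)=0$, it follows that
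\begin{equation}
\label{eq:ode}
\rho'\ge h_k^\star-\rho.
\end{equation}
In case (a) we have $r<h_k^\star$, and integrating~\eqref{eq:ode} gives $g_k\le-\log(1-r/h_k^\star)$.
We sum over $k$ and use $\prod_k(1-r/h_k^\star)\ge1-r\Sigma^\star$.

In case (b), let $x=\{\sigma k\alpha\}$.
On $[0,g_k]$ we have $0\le\rho\le(1-x)/2$, so~\eqref{eq:variance} gives
\[
\rho'\ge\phi(k\alpha+\sigma\rho)=(x+\rho)(1-x-\rho)\ge\rho/2.
\]
The last step holds because both factors are at least $\rho$, and one of them is at least $1/2$.
Averaging this bound and~\eqref{eq:ode} with weights $4/5$ and $1/5$ gives $\rho'\ge(h_k^\star+\rho)/5$.
Hence $g_k\le5\log(1+r/h_k^\star)$, and we conclude by Jensen's inequality.
\end{proof}

\subsection{Effect of the Shape}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Let $\bt^\star$ and $\bt'$ be the two estimates.
As $\bm F(\bt')=\bb+(\alpha'-\alpha)\one$, Lemma~\ref{lem:order}(c) gives $\bm u=\bt'-\bt^\star\ge\bm0$.
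Fix $j$ with $c_j^+>0$.
We have $p'_{ji}=p_{ji}e^{u_i}/Z$ for a normalizing constant $Z$.
With $S=\{i\in V:e^{u_i}>Z\}$, the quantity to be bounded is $c_j^+(p'_j(S)-p_j(S))$.
Every strength in $S$ is multiplied by a larger factor than every strength outside $S$, so $p'_l(S)\ge p_l(S)$ for all $l$.
Also $\lambda'(S)\ge\lambda^\star(S)$.
Thus no term of $F(S)$ decreases, and each one increases by at most the total increase $|S|(\alpha'-\alpha)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper Bounds for ChoiceRank}
\label{app:upper}

We first bound the number of iterations in terms of $\Sigma^\star$ and the initial error.
We then bound these two quantities on unweighted networks.

\subsection{Convergence from an Arbitrary Point}

\begin{lemma}
\label{lem:time}
In the weighted model, \eqref{eq:upper} holds with $\Sigma^\star$ in place of $\Sigma_n$.
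\end{lemma}

\begin{proof}
Fix $\sigma$, and write $\eta=\eta_n^\sigma$.
Suppose that $D^\sigma(\bt)\le\Delta$ with $\Delta>0$.
We bound the time needed to reach $D^\sigma\le\Delta/2$ from $\bt$.
Set
\[
r=\min\Bigl\{\frac\eta2,\ \frac n{\Sigma^\star}\bigl(e^{\Delta/(10n)}-1\bigr)\Bigr\},
\qquad\delta=\frac r{2B}\le\frac14,
\]
and let $\bar\bt$ solve $\bm F(\bar\bt)=e^{\sigma\delta}\bb$.
A solution exists by Lemma~\ref{lem:order}(d).
Indeed, for $\sigma=-$ we have $\eta\le1-\lceil\alpha\rceil+\alpha\le a$, so $e^{-\delta}b_i\ge b_i-\delta B\ge b_i-a/4>c_i^-$.
The residual at $\bar\bt$ is at most $2\delta B=r$.
Lemma~\ref{lem:error}(b) therefore gives $D^\sigma(\bar\bt)\le\Delta/2$.

By Lemma~\ref{lem:order}(c), $\sigma\bt\le\sigma\bt^\star+\Delta\one\le\sigma\bar\bt+\Delta\one$.
Moreover, $M(\bar\bt)=\bar\bt-\sigma\delta\one$.
Induction with Lemma~\ref{lem:order}(a) yields
\[
\sigma M^t(\bt)\le\sigma\bar\bt+\max\{0,\Delta-t\delta\}\one.
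\]
Hence $\lceil\Delta/\delta\rceil$ iterations suffice.
Since $y/(e^y-1)\le\min\{1,2/y\}$ for $y>0$,
\[
\Bigl\lceil\frac\Delta\delta\Bigr\rceil
\le1+\frac{4B\Delta}\eta+20B\Sigma^\star\min\Bigl\{1,\frac{20n}\Delta\Bigr\}
\le\frac{5B\Delta}\eta+21B\Sigma^\star\min\Bigl\{1,\frac{20n}\Delta\Bigr\}.
\]
Here we used $1\le B\Delta/\eta$ if $\Delta\ge1$, and $1\le B\Sigma^\star$ otherwise.

We add this bound over the values $\Delta=2^{-i}D^\sigma(\bt^{(0)})$, $i\ge0$, that exceed $\eps$.
The first terms contribute at most $10BD^\sigma(\bt^{(0)})/\eta$.
The minima sum to at most $2$ over $\Delta>20n$, and to at most $1+\log_2(20n/\eps)$ over the other values.
Their total is thus at most $\log_2(160n/\eps)$.
By Lemma~\ref{lem:order}(b), both $D^+$ and $D^-$ are at most $\eps$ at the larger of the two resulting times.
\end{proof}

\subsection{Unweighted Networks}

From now on, all weights are equal to $1$.
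Part (b) of the next lemma is the source of the factor $1/2$ in the exponent of Theorem~\ref{thm:rational}.

\begin{lemma}
\label{lem:flow}
Let $\Lambda=2nB/a$. For all $i\in V$ and $1\le k\le n$,
\[
\text{(a)}\ \ \Lambda^{-n}\le\lambda_i^\star\le an,
\qquad
\text{(b)}\ \ h_k^\star\ge\min\Bigl\{\frac a{4n},\ \sqrt{a/2}\;\Lambda^{-(n-k-1)/2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
All quantities are evaluated at $\bl^\star$.
For $i,l\in V$, define a flow $f_{il}=\sum_jc_{jl}p_{ji}$ from $i$ to $l$.
The net flow out of $i$ is
\[
\sum_lf_{il}-\sum_lf_{li}=(b_i-\lambda_i)-c_i^-=a-\lambda_i.
\]
Call the arc $(i,l)$ \emph{heavy} if $f_{il}\ge a/(2n)$.
Whenever $c_{jl}>0$, we have $p_{ji}\le\lambda_i/\lambda_l$.
Thus $f_{il}\le B\lambda_i/\lambda_l$, and $\lambda_i\ge\lambda_l/\Lambda$ on every heavy arc.

Let $U$ be the set of nodes that can be reached from a given node along heavy arcs, including the node itself.
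No heavy arc leaves $U$, so $a|U|-\lambda(U)\le|U|\,n\cdot a/(2n)$.
Hence $U$ contains a node of strength at least $a/2$.
In other words, every node starts a simple heavy path, possibly of length zero, that ends at such a node.
This gives $\lambda_i\ge(a/2)\Lambda^{-(n-1)}\ge\Lambda^{-n}$.
Together with $\lambda(V)=an$, it proves (a).

For (b), let $|S|=k$, and take such a path from a node of $S$.
If it ends in $S$, then $h(S)\ge a/2$.
Otherwise, let $i$ be its last node in $S$, and let $z$ be the next node.
The part of the path that starts at $z$ avoids $S$, so it has at most $n-k-1$ arcs, and
\[
\lambda_z\ge(a/2)\Lambda^{-(n-k-1)}.
\]
If $p_j(S)\le1/2$ for all $j$ with $c_{jz}>0$, then $h(S)\ge\frac12\sum_jc_{jz}p_j(S)\ge f_{iz}/2\ge a/(4n)$.
If not, choose $j$ with $c_{jz}\ge1$ and $p_j(S)>1/2$.
Then $\lambda(N_j^+)\le2\lambda(S)$, so $1-p_j(S)\ge p_{jz}\ge\lambda_z/(2\lambda(S))$.
It follows that
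\[
h(S)\ge\lambda(S)+\frac{\lambda_z}{4\lambda(S)}\ge\sqrt{\lambda_z}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound~\eqref{eq:upper} follows from Lemma~\ref{lem:time} and~\eqref{eq:sigmastar}.
At $\bl^{(0)}=\one$, Lemma~\ref{lem:flow}(a) gives $D^+\le n\log\Lambda$ and $D^-\le\max\{0,\log(an)\}$.
For $T\ge n$ we have $B\le\alpha T$ and $\log\Lambda=O(\log T)$.
Finally, $1/\eta_n^-\le\Sigma_n$, because $\phi(k\alpha)\le1-\{-k\alpha\}$.
Substitution gives~\eqref{eq:Wupper}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rational}]
Constants may depend on $\alpha$ and $n$.
For $k<q$, we have $h_k^\star\ge\phi(k\alpha)\ge1/(2q)$.
For $k\ge q$, we use Lemma~\ref{lem:flow}(b).
Together, these give $\Sigma^\star=O(T^{(n-q-1)/2})$.
We also have $\eta_n^\pm\ge1/q$ and $D^\pm(\bt^{(0)})=O(\log T)$.
By Lemma~\ref{lem:time}, $t_\eps=O(T\log T+T^{(n-q+1)/2}\log(1/\eps))$.
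The second term dominates, because $n\ge q+2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds for ChoiceRank}
\label{app:lower}

We first show that a nearly flat direction at $\bl^\star$ always slows down the run that starts at $\one$.
We then construct two families of networks, and we end with the proof of Corollary~\ref{cor:main}.

\subsection{Flat Directions Are Slow}

At $\bl^\star$, let $A_{ik}=\sum_jc_j^+p^\star_{ji}p^\star_{jk}$.
The Jacobian of $\bm F$ with respect to $\bt$ is $H=\diag(\bb)-A$.
It satisfies $H\one=\bl^\star$ and
\begin{equation}
\label{eq:hessian}
\bv^\top H\bv=\sum_i\lambda_i^\star v_i^2+\sum_jc_j^+\operatorname{Var}_{i\sim p_j^\star}(v_i).
\end{equation}
In particular, $H$ is positive definite and $\one_S^\top H\one_S=h(S)$.
Define
\[
\tau=\max_{\bv\ne\bm0}\frac{\sum_ib_iv_i^2}{\bv^\top H\bv}.
\]

\begin{lemma}
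\label{lem:slow}
If $\bl^{(0)}=\one$, $\tau\ge2B$ and $\eps\le1/4$, then $t_\eps\ge(\tau/4)\log(1/\eps)$.
\end{lemma}

\begin{proof}
The entries of $A$ are nonnegative, so the maximum defining $\tau$ is attained at some $\bv\ge\bm0$.
We normalize it by $\sum_ib_iv_i=1$.
Then $H\bv=\diag(\bb)\bv/\tau$, and therefore $\sum_iv_i\lambda_i^\star=\bv^\top H\one=1/\tau$.

Let $y_i^{(t)}=1-\lambda_i^\star/\lambda_i^{(t)}$.
A harmonic mean is at most the corresponding arithmetic mean, so
\[
\frac{b_i\lambda_i^\star}{\lambda_i^{(t+1)}}
=\lambda_i^\star+\sum_j\frac{c_j^+p_{ji}^\star}{\sum_kp_{jk}^\star\lambda_k^{(t)}/\lambda_k^\star}
\le\lambda_i^\star+\sum_kA_{ik}\bigl(1-y_k^{(t)}\bigr)
=b_i-(A\bm y^{(t)})_i.
\]
That is, $b_iy_i^{(t+1)}\ge(A\bm y^{(t)})_i$.
The average $Y_t=\sum_ib_iv_iy_i^{(t)}$ thus satisfies $Y_{t+1}\ge(1-1/\tau)Y_t$.
Initially, $Y_0=1-\sum_ib_iv_i\lambda_i^\star\ge1-B/\tau\ge1/2$.
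As $y_i^{(t)}\le\log(\lambda_i^{(t)}/\lambda_i^\star)$ and $\tau\ge2$, we get $\err(\bl^{(t)})\ge Y_t\ge\frac12e^{-2t/\tau}$.
Hence $t_\eps\ge(\tau/2)\log(1/(2\eps))\ge(\tau/4)\log(1/\eps)$.
\end{proof}

\subsection{Ladders}

We specify an instance by a list of at most $n$ subsets of $V$, called \emph{menus}, and by the choices observed from each.
Each menu is made the out-neighborhood of a different node.
Neither $\bm F$ nor $\bb$ depends on this assignment.

Assume that $T\ge8\alpha n^2$, so that $B\le2T$, and set
\[
K=\Bigl\lfloor\frac T{2n}\Bigr\rfloor,\qquad R=\frac T{4\alpha n^2}\ge2.
\]
A \emph{ladder} of length $\ell<n$ consists of nodes $z_0,\dots,z_\ell$ and menus $\{z_{i-1},z_i\}$ for $1\le i\le\ell$.
The $i$th menu is used $K$ times, and $z_i$ is chosen each time.
A ladder uses at most $T/2$ transitions.

\begin{lemma}
\label{lem:ladder}
If at most $\alpha(n-\ell)$ transitions from other menus end in the ladder, then $\lambda^\star_{z_{i-1}}\le\lambda^\star_{z_i}/R$ for $1\le i\le\ell$.
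\end{lemma}

\begin{proof}
For $Z=\{z_0,\dots,z_{i-1}\}$ we have, at $\bl^\star$,
\[
(i-1)K+\frac{K\lambda^\star_{z_{i-1}}}{\lambda^\star_{z_{i-1}}+\lambda^\star_{z_i}}
\le F(Z)=b(Z)\le(i-1)K+\alpha(n-\ell)+a\ell\le(i-1)K+\alpha n.
\]
Thus $\lambda^\star_{z_{i-1}}/\lambda^\star_{z_i}\le\alpha n/(K-\alpha n)$, and $K-\alpha n\ge T/(2n)-2\alpha n\ge T/(4n)$.
\end{proof}

Under the hypothesis $T\ge(4\alpha n)^6$ of Theorem~\ref{thm:lower}, we also have
\begin{equation}
\label{eq:R}
R\ge16\alpha^2n\,T^{1/2}.
\end{equation}

\subsection{The Cluster Network}
\label{app:cluster}

Let $q$ and $d$ be integers with $1\le q\le n-2$ and $\xi:=d-aq\in[0,1]$.
Take a set $S$ of $q$ nodes, and a ladder of length $\ell=n-q-1$ on the other nodes.
We add two menus.
From the menu $S$, each node is chosen $\lfloor T/(4q)\rfloor$ times.
The menu $S\cup\{z_0\}$ is used $d$ times, and $z_0$ is chosen each time.
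There are $\ell+2\le n$ menus.
As $d\le\alpha q\le T/4$, there are at most $T$ transitions, and Lemma~\ref{lem:ladder} applies.
It gives $\lambda_{z_0}^\star\le anR^{-\ell}$.
Note also that $b(S)\ge T/8$.

With $\pi=\lambda_{z_0}/(\lambda(S)+\lambda_{z_0})$, we have for every $\bl$
\begin{equation}
\label{eq:cluster}
F(S)-b(S)=\lambda(S)+\xi-d\pi.
\end{equation}
This vanishes at $\bl^\star$.
Hence $\lambda^\star(S)\le d\pi^\star\le d\lambda_{z_0}^\star/\lambda^\star(S)$, and
\begin{equation}
\label{eq:small}
\lambda^\star(S)\le\alpha nR^{-\ell/2}.
\end{equation}
Starting from $\one$, the nodes of $S$ have equal strengths at all times, by symmetry.
By~\eqref{eq:update} and~\eqref{eq:cluster}, the numbers $\psi_t=1/\lambda^{(t)}(S)$ therefore satisfy
\begin{equation}
\label{eq:rec}
\psi_0\le1,\qquad\psi_{t+1}=\psi_t\frac{F(S)}{b(S)}\le\psi_t+\frac8T(1+\xi\psi_t).
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rational}]
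Let $q$ be the denominator of $\alpha$, and let $d=aq$, so that $\xi=0$.
At $\bl^\star$, equation~\eqref{eq:cluster} gives $h(S)\le\lambda^\star(S)+d\pi^\star=2\lambda^\star(S)$.
Taking $\bv=\one_S$ and using~\eqref{eq:small}, we find that
\begin{equation}
\label{eq:taurational}
\tau\ge\frac T{16\alpha n}\Bigl(\frac T{4\alpha n^2}\Bigr)^{(n-q-1)/2}.
\end{equation}
This exceeds $4T\ge2B$ if $n$ is fixed and $T$ is large.
It also does so if $T=\lceil8\alpha n^2\rceil$ and $n$ is large, and in that case $\tau\ge(n/2)2^{(n-q-1)/2}$.
Both claims now follow from Lemma~\ref{lem:slow}.
\end{proof}

For $\alpha=2$, $n=20$ and $T=10^6$, the bound~\eqref{eq:taurational} reads $\tau\ge1562.5\cdot312.5^9>4\cdot10^{25}$.
Thus $t_{1/4}>10^{25}$, as claimed in Section~\ref{sec:intro}.

\paragraph{Transition probabilities.}
Keep $\xi=0$, and suppose that at time $t$ all transition probabilities are within a factor $2$ of their limits.
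The ratios $\lambda_i^{(t)}/\lambda_i^\star$ then vary by a factor of at most $4$ within a menu.
The menus connect all nodes, so the ratios vary by a factor of at most $4^n$ overall.
Some node has $\lambda_i^\star\ge a$, and $\lambda_i^{(t)}\le B\le2T$ by~\eqref{eq:update}.
Hence $\lambda^{(t)}(S)\le4^n(2T/a)\lambda^\star(S)$.
For fixed $\alpha$ and $n$, \eqref{eq:small} and~\eqref{eq:rec} give $1+8t/T\ge\psi_t=\Omega(T^{\ell/2-1})$.
If $\ell\ge3$, then $t=\Omega(T^{\ell/2})$, which is the remark that follows Theorem~\ref{thm:rational}.

\begin{proof}[Proof of the first bound in Theorem~\ref{thm:lower}]
Choose $q\le m$ with $1-\{q\alpha\}=\eta_m^+$, and let $d=\lfloor aq\rfloor+1$, so that $\xi=\eta_m^+$.
Put $\bar\xi=\max\{\xi,T^{-1/2}\}\le1$.
By~\eqref{eq:rec},
\[
1+\bar\xi\psi_{t+1}\le(1+\bar\xi\psi_t)(1+8\bar\xi/T),
\qquad\text{so}\qquad\bar\xi\psi_t\le2e^{8t\bar\xi/T}.
\]
At $t=t_\eps$ we have $\lambda^{(t)}(S)\le2\lambda^\star(S)$.
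By~\eqref{eq:small} and~\eqref{eq:R},
\[
e^{8t\bar\xi/T}\ge\frac{\bar\xi R^{\ell/2}}{4\alpha n}\ge T^{\ell/4-1/2-1/6}\ge T^{n/6},
\]
where we used $\ell\ge4n/5-1$ and $n\ge80$.
Therefore $t_\eps\ge Tn\log T/(48\bar\xi)$.
\end{proof}

\subsection{The Chain Network}
\label{app:chain}

This network makes~\eqref{eq:variance} almost tight on $m$ nested sets at once.
Assume the hypotheses of Theorem~\ref{thm:lower}.
Take nodes $1,\dots,m$ and a separate ladder of length $\ell=2s(m+2)$.
The middle node $z_{\ell/2}$ also receives the name $m+1$.
We add the following menus, where $1\le k\le m$.
\begin{itemize}
\item The menu $\{1\}$ is used $\lfloor T/4\rfloor$ times.
\item The menu $\{k,k+1\}$ is used once, and $k+1$ is chosen.
\item The menu $\{k,z_0\}$ is used $d_k=\lfloor ak\rfloor-\lfloor a(k-1)\rfloor$ times, and $z_0$ is always chosen.
\end{itemize}
There are $2m+\ell+1\le5sm\le n$ menus, and they involve fewer than $n$ nodes.
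The remaining nodes belong to no menu.
As $\sum_kd_k\le am$, there are at most $3T/4+\alpha m\le T$ transitions.
At most $am+1\le\alpha(n-\ell)$ of the added transitions end in the ladder, so Lemma~\ref{lem:ladder} applies.

All quantities below are evaluated at $\bl^\star$.
Put $Q=R^s$, $\mu=\lambda_{m+1}$ and $\kappa=T^{-s/2}$.
Lemma~\ref{lem:ladder} and~\eqref{eq:R} give
\begin{equation}
\label{eq:scales}
\mu\le anQ^{-m-2},\qquad\lambda_{z_0}\le\mu Q^{-m-2},\qquad Q\ge6\alpha n/\kappa.
\end{equation}
For $1\le k\le m$, let
\[
P_k=\frac{\lambda_k}{\lambda_k+\lambda_{k+1}},\qquad
\pi_k=\frac{\lambda_{z_0}}{\lambda_k+\lambda_{z_0}},\qquad
e_k=P_k-\{k\alpha\},
\]
and let $P_0=e_0=0$.
The equation $F_k=b_k$ reads $\lambda_k+P_k-P_{k-1}+d_k(1-\pi_k)=a$.
Since $a-d_k=\{k\alpha\}-\{(k-1)\alpha\}$, this is
\begin{equation}
\label{eq:chain}
e_k-e_{k-1}=d_k\pi_k-\lambda_k.
\end{equation}

\begin{lemma}
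\label{lem:chain}
We have $\sum_{k=1}^m(\lambda_k+d_k\pi_k)\le\kappa$, and $|e_k|\le\kappa$ for all $k$.
\end{lemma}

\begin{proof}
One of the $m+1$ intervals $(\mu Q^i,\mu Q^{i+1}]$, $0\le i\le m$, contains none of $\lambda_1,\dots,\lambda_m$.
Call $k\le m$ \emph{high} if $\lambda_k$ lies above this interval.
A high node has $\pi_k\le1/Q$.
Let $k,\dots,l$ be a maximal run of consecutive high nodes.
Node $l+1$ lies below the interval, also when $l=m$.
Hence $P_l\ge1-1/Q$ and $e_l\ge-1/Q$.
Similarly, either $k=1$ or $P_{k-1}\le1/Q$, so $e_{k-1}\le1/Q$.
Summing~\eqref{eq:chain} over the run gives
\[
\sum_{i=k}^l\lambda_i\le\frac1Q\Bigl(2+\sum_{i=k}^ld_i\Bigr).
\]
By~\eqref{eq:scales}, every other node $k\le m$ has $\lambda_k\le\mu Q^m\le an/Q^2\le a/Q$.
Altogether, $\sum_{k=1}^m\lambda_k\le(2m+2am)/Q=2\alpha m/Q$.

Likewise, one of the intervals $[\mu Q^{-i-1},\mu Q^{-i})$, $0\le i\le m$, contains none of $\lambda_1,\dots,\lambda_m$.
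Call $k\le m$ \emph{low} if $\lambda_k$ lies below it.
On a maximal run $k,\dots,l$ of low nodes, we have $P_l\le1/Q$, and either $k=1$ or $P_{k-1}\ge1-1/Q$.
Thus $e_l\le1/Q$ and $e_{k-1}\ge-1/Q$, and~\eqref{eq:chain} gives
\[
\sum_{i=k}^ld_i\pi_i\le\frac2Q+\sum_{i=k}^l\lambda_i.
\]
Every other node $k\le m$ has $\lambda_k\ge\mu Q^{-m}$, and hence $\pi_k\le1/Q$.
Therefore $\sum_kd_k\pi_k\le(2m+2\alpha m+am)/Q\le4\alpha m/Q$.
The two sums add up to at most $6\alpha m/Q\le\kappa$.
The bound on $e_k$ follows from~\eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of the second bound in Theorem~\ref{thm:lower}]
Let $g_k=1/(\phi(k\alpha)+\kappa)$ and $\Gamma=\sum_{k=1}^mg_k$.
Take $v_k=g_k+\dots+g_m$ for $k\le m$, and $v_i=0$ at all other nodes.
The function $x(1-x)$ is $1$-Lipschitz on $[0,1]$, so Lemma~\ref{lem:chain} gives $P_k(1-P_k)\le1/g_k$.
By~\eqref{eq:hessian} and the same lemma,
\[
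\bv^\top H\bv\le\sum_{k=1}^mP_k(1-P_k)g_k^2+\Gamma^2\sum_{k=1}^m(\lambda_k+d_k\pi_k)
\le\Gamma+\kappa\Gamma^2.
\]
Next, $1/\Gamma\le1/\Sigma_m+\kappa$.
Indeed, if $\Sigma_m=\infty$, then some $g_k$ equals $1/\kappa$.
Otherwise $\phi(k\alpha)+\kappa\le\phi(k\alpha)(1+\kappa\Sigma_m)$ for each $k$, so $\Gamma\ge\Sigma_m/(1+\kappa\Sigma_m)$.
As $v_1=\Gamma$, we obtain
\begin{equation}
\label{eq:resistance}
\frac{v_1^2}{\bv^\top H\bv}\ge\frac1{1/\Sigma_m+2\kappa}.
\end{equation}
Since $b_1\ge T/8$, this gives $\tau\ge(T/24)\min\{\Sigma_m,T^{s/2}\}$.
It also gives $\tau\ge4T\ge2B$, because $\Sigma_m\ge4m\ge64$ and $2\kappa\le1/64$.
Lemma~\ref{lem:slow} completes the proof.
\end{proof}

\paragraph{Sharpness of Theorem~\ref{thm:cond}.}
Take $s=1$ and $m=\lfloor n/5\rfloor$.
By the inverse function theorem, increasing $F_1$ by a small $r$, with the other $F_i$ fixed, changes $\theta_1$ by $(H^{-1})_{11}r+o(r)$.
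By the Cauchy--Schwarz inequality, $(H^{-1})_{11}\ge v_1^2/\bv^\top H\bv$.
The right-hand side of~\eqref{eq:resistance} tends to $\Sigma_m$ as $T\to\infty$.

\subsection{Consequences for the Choice of Shape}

We need two standard estimates:
\begin{equation}
\label{eq:dioph}
m\log m\le\Sigma_m\le\frac{2(1+\log m)}{\delta_m},
\qquad\text{where }\delta_m=\min_{1\le k\le m}\|k\alpha\|\le\eta_m^+.
\end{equation}
Place $0,\alpha,\dots,m\alpha$ on the circle $\mathbf R/\mathbf Z$, with multiplicity.
For each $j\le m$, some $j$ consecutive gaps have total length at most $j/(m+1)$.
Subtracting the least index among their $j+1$ endpoints gives $j$ values of $k\in\{1,\dots,m\}$ with $\phi(k\alpha)\le\|k\alpha\|\le j/(m+1)$.
Hence $\Sigma_m\ge\sum_{j\le m}(m+1)/j$, which is the lower bound.
For the upper bound, any two of the points are at least $\delta_m$ apart.
The $j$th smallest of the numbers $\{k\alpha\}$ is thus at least $j\delta_m$, and so is the $j$th smallest of the numbers $1-\{k\alpha\}$.
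It remains to use $1/\phi(x)=1/\{x\}+1/(1-\{x\})$.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $\alpha$ is neither rational nor Liouville, then $1/\delta_n$ is bounded by a polynomial in $n$.
By~\eqref{eq:dioph} and~\eqref{eq:Wupper}, and because $W_\alpha$ is nondecreasing in $T$, $W_\alpha$ is polynomially bounded.
Otherwise, for every $s\ge1$ there are infinitely many $m$ with $\|m\alpha\|\le m^{-3s}$.
For these $m$, apply Theorem~\ref{thm:lower} with $n=5sm$, $T=\lceil(4\alpha n)^6\rceil$ and $\eps=1/4$.
It gives $W_\alpha\ge m^{3s}$, whereas $nT=O(m^7)$ for fixed $s$ and $\alpha$.
As $s$ is arbitrary, no polynomial bound holds.

For the two remaining claims, we use Theorem~\ref{thm:lower} with $s=1$ and $m=\lfloor n/5\rfloor$.
Note that $T^{1/2}\ge n^3$ and $\log(n/\eps)\le2\log(1/\eps)$.
The bounds $\eta_m^+\le1$ and $\Sigma_m\ge m\log m$ give the lower bound of claim~2 for every $\alpha$.
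For $\alpha=2+1/(2n)$ we have $\eta_n^+=1/2$ and $\delta_n=1/(2n)$, so~\eqref{eq:Wupper} and~\eqref{eq:dioph} give the matching upper bound.

If $\alpha$ is badly approximable, then $1/\delta_n=O(n)$, which gives the upper bound of claim~1.
Every second continued-fraction convergent of $\alpha$ lies above $\alpha$, and its denominator $k$ satisfies $1-\{k\alpha\}<1/k$.
These denominators have bounded successive ratios, because the partial quotients of $\alpha$ are bounded.
Hence $\eta_m^+=O(1/m)$, and Theorem~\ref{thm:lower} gives the lower bound of claim~1.
\end{proof}

\end{document}
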